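\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}
\title{A Short Proof of the Optimal Tradeoff for Three-user D2D Coded Caching with Two Random Requesters and One Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the 3-user device-to-device (D2D) coded caching problem with two random requesters and one sender (2RR1S), two users, not known at placement time, each request one of $N$ files, and the third user serves them from its cache. For equal cache sizes and zero-error decoding, Wang, Liu and Kang determined the optimal tradeoff between memory and worst-case rate for every $N\geq 2$. Their converse has separate proofs for $N\geq4$, $N=3$ and $N=2$, and the last two are long derivations found with computer assistance. We give a short and self-contained proof of their whole theorem. The converse is reduced to two elementary estimates, one inequality that holds for all $N\geq2$, and one further inequality for $N=2$. The main tool is a classical observation from secret key agreement: if two users can both decode some files after exchanging signals, then the entropy of these files given the signals is at most the mutual information between the two caches. For achievability we keep the known schemes and describe them by rules that can be verified without tables.
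\end{abstract}

\section{Introduction}

Caching moves part of the traffic of a network away from its busiest hours. Content is stored at the users in a \emph{placement phase}, before the requests are known, and whatever is missing is supplied in a \emph{delivery phase}. Maddah-Ali and Niesen \cite{MN} showed that, with a suitable placement, one coded transmission can serve several different requests. Ji \emph{et al.} \cite{JCM} carried this idea over to device-to-device (D2D) networks, where the transmissions come from the users themselves. Yapar \emph{et al.} \cite{YWSC} found the optimal D2D rate for uncoded placement and one-shot delivery.

Exact results are much rarer when the placement may be coded. One of them is due to Wang, Liu and Kang \cite{WLK}, who introduced \emph{the 3-user D2D coded caching with two random requesters and one sender (2RR1S)} and found its optimal rate-memory tradeoff for every number of files $N\geq2$. For $N\geq4$, their converse adapts an argument of Tian \cite{Tian} and uses a lemma of Cao \emph{et al.} \cite{Cao}. For $N=2$ and $N=3$, it needs four more bounds, each with its own lemma. These were obtained with the help of the computational method of \cite{Tian}, and their proofs fill five appendices \cite[Appendices A and C--F]{WLK}. We know of no other proof of the theorem.

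\subsection{Main Contributions}
This paper gives a simpler proof of \cite[Theorem 1]{WLK}, with no added assumption on the placement or the delivery.

\noindent
1) We prove one inequality, valid for all $N\geq2$, that relates the memory, the rate, and the entropy of one file given one cache. With two elementary estimates of this entropy, it gives the entire converse for $N\geq3$. In particular, the bound $6M+4R\geq13$ for $N=3$, which has the longest proof among the bounds of the theorem, follows by substituting $N=3$.

\noindent
2) For $N=2$, the same facts and one more three-step chain give the entire converse.

\noindent
3) We restate the schemes of \cite{WLK} so that decodability is seen for all requests at once. The schemes themselves are not new.

Section~\ref{SecDisc} identifies the steps of the converse that come from earlier work.

\section{System Model}\label{SecModel}
Let $N\geq2$ and $[N]=\{1,\dots,N\}$. The files $W_{[N]}=(W_1,\dots,W_N)$ are independent, and each is uniformly distributed on $F$ bits. A \emph{request vector} $D=(d_1,d_2,d_3)$ has exactly one zero entry, which marks the sender, and its other two entries are in $[N]$. A scheme with memory $M$ and worst-case rate $R$ consists of

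\noindent
1) caches $Z_1,Z_2,Z_3$, which are functions of $W_{[N]}$ with at most $MF$ bits each;

\noindent
2) for every $D$, a signal $X^D$, which is a function of the sender's cache with at most $RF$ bits;

\noindent
3) for every $D$ and every $k$ with $d_k\neq0$, a decoder that recovers $W_{d_k}$ from $(Z_k,X^D)$ without error.

We measure entropy in units of $F$ bits. Thus $H(W_n)=1$, $H(Z_k)\leq M$, $H(X^D)\leq R$, $H(Z_k|W_{[N]})=0$, and
\begin{align}
H(X^D|Z_k)&=0 \quad\text{if } d_k=0, \label{enc}\\
H(W_{d_k}|Z_k,X^D)&=0 \quad\text{if } d_k\neq0. \label{dec}
\end{align}
Every user must be able to deliver every file to every other user, so
\begin{equation}
H(W_{[N]}|Z_i,Z_j)=0,\qquad i\neq j. \label{two}
\end{equation}
Hence no scheme exists for $M<\frac N2$. For $\frac N2\leq M\leq N$, let $R^*(M)$ be the infimum of $R$ over all file sizes $F$ and all schemes with memory $M$.

\subsection{Symmetry}\label{SecSym}
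As in \cite{Tian,YMA}, we use the symmetry of the problem by averaging. Let $\sigma$ permute the users and $\tau$ permute the files, with $\tau(0)=0$. The corresponding \emph{relabeling} replaces $W_n$ by $W_{\tau(n)}$, $Z_k$ by $Z_{\sigma(k)}$, and $X^D$ by $X^{D'}$, where $d'_{\sigma(k)}=\tau(d_k)$. It maps each constraint above to a constraint of the same form.

From now on, every entropy or mutual information stands for its average over all $3!\,N!$ relabelings. The constraints above, the chain rule and the basic Shannon inequalities are linear, so the averages satisfy them too. Since the relabelings form a group, an average does not change when its arguments are relabeled.

\section{Main Result on the 3-user D2D Coded Caching with 2RR1S}

\begin{Theo}[Wang, Liu and Kang \cite{WLK}]\label{Main}
Let $N\geq2$ and $\frac N2\leq M\leq N$. Then $R\geq R^*(M)$ if and only if the following inequalities hold.

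\noindent
(1) For $N\geq4$,
\begin{equation}
4M+NR\geq3N,\qquad M+NR\geq N. \label{T4}
\end{equation}
The corner points are $(\frac N2,1)$, $(\frac{2N}3,\frac13)$, $(N,0)$.

\noindent
(2) For $N=2$,
\begin{equation}
18M+8R\geq25,\qquad 3M+3R\geq5,\qquad M+2R\geq2. \label{T2}
\end{equation}
The corner points are $(1,\frac78)$, $(\frac76,\frac12)$, $(\frac43,\frac13)$, $(2,0)$.

\noindent
(3) For $N=3$,
\begin{equation}
6M+4R\geq13,\qquad 3M+3R\geq7,\qquad M+3R\geq3. \label{T3}
\end{equation}
The corner points are $(\frac32,1)$, $(\frac{11}6,\frac12)$, $(2,\frac13)$, $(3,0)$.
\end{Theo}

\begin{Remark}
For rational $M$, the proof below attains $R^*(M)$ exactly with a finite file size. For irrational $M$, the rate $R^*(M)$ is approached as $F$ grows, as is usual with memory sharing.
\end{Remark}

\section{Proof of Theorem \ref{Main}}

\subsection{Achievability}
The point $(N,0)$ is achieved by caching everything. The remaining corner points come from four schemes, which are those of \cite{WLK} in different notation. For two subfiles $x,y$ of equal size, we say that the pair $(x,y)$ is \emph{spread} if the three users store $x$, $y$ and $x\oplus y$, one symbol each. If any user transmits its symbol of a spread pair, both other users learn the whole pair.

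\subsubsection{The point $(\frac N2,1)$}
Cut each file into two halves and spread them. The sender transmits its symbols of the requested files, which costs at most $2\cdot\frac12=1$.

\subsubsection{The point $(\frac{2N}3,\frac13)$}
Cut $W_n$ into thirds $W_{n,1},W_{n,2},W_{n,3}$. As in \cite{MN}, User $k$ stores all $W_{n,l}$ with $l\neq k$. If Users $i$ and $j$ request, the sender transmits $W_{d_i,i}\oplus W_{d_j,j}$. The sender stores both summands. Each requester stores one summand, and the other is the only third of its file that it lacks.

\subsubsection{The point $(\frac{4N-1}6,\frac12)$}
This is $(\frac76,\frac12)$ for $N=2$ and $(\frac{11}6,\frac12)$ for $N=3$. Cut each file into three equal parts, indexed by the users. We describe the treatment of Part $k$. Let $i<j$ be the other two users, and cut Part $k$ of $W_n$ into subfiles $x_n,y_n$ of size $\frac16$. User $i$ stores all $x_n$, and User $j$ stores all $y_n$. User $k$ stores the $2N-1$ sums $x_p\oplus y_q$ with $p=1$ or $q=1$, from which it can compute
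\[
x_p\oplus y_q=(x_p\oplus y_1)\oplus(x_1\oplus y_1)\oplus(x_1\oplus y_q)
\quad\text{for all } p,q\in[N].
\]
Consequently, any one of the $2N$ subfiles reveals all of them to User $k$.

If User $k$ is the sender, it transmits $x_{d_j}\oplus y_{d_i}$, and each requester cancels the summand that it stores. If User $i$ is the sender, it transmits $x_{d_j}$, which is the subfile that User $j$ lacks and which also serves User $k$. In the same way, User $j$ as the sender transmits $y_{d_i}$. One symbol per part is thus enough, so $R=\frac36$ and $M=\frac{N+N+(2N-1)}6$.

\subsubsection{The point $(1,\frac78)$ for $N=2$}
Cut each of the two files into eighths, and arrange the sixteen subfiles in eight spread pairs, so that $M=1$. One pair lies inside $W_1$ and one lies inside $W_2$. The other six are indexed by the ordered pairs $(i,j)$ of distinct users. Pair $(i,j)$ consists of a subfile of $W_1$, stored by User $i$, and a subfile of $W_2$, stored by User $j$.

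For every request, one pair needs no transmission. If both requesters want the same file, it is the pair inside the other file. If User $i$ wants $W_1$ and User $j$ wants $W_2$, it is Pair $(i,j)$. The sender transmits its symbols of the other seven pairs, so $R=\frac78$.

\medskip
In each case of Theorem~\ref{Main}, the $l$-th inequality holds with equality at the $l$-th and $(l+1)$-th corner points. Running the two corresponding schemes on complementary fractions of the files achieves every rational point of the segment between them. An irrational $M$ is handled by rational memory sizes that increase to $M$. Hence the stated inequalities imply $R\geq R^*(M)$.

\subsection{Converse}
Fix a scheme with memory $M$ and worst-case rate $R$. By Section~\ref{SecSym}, the quantities
\[
m\triangleq H(Z_k)\leq M,\qquad a\triangleq H(W_n|Z_k),\qquad
\delta\triangleq I(Z_i;Z_j)\quad(i\neq j)
\]
do not depend on the indices. From (\ref{two}) and the chain rule,
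\begin{equation}
\delta=2m-N,\qquad H(Z_k|W_1)=m+a-1,\qquad I(Z_i;Z_j|W_1)=2m+2a-N-1. \label{id}
\end{equation}
We begin with the bound that underlies the converse for secret key agreement \cite{Maurer,AC}.

\begin{Lem}\label{LemEx}
Let $i\neq j$, and let $G,S,T$ be collections of files or signals. Suppose that $Z_i$ determines $S$, that $Z_j$ determines $T$, and that each of $(Z_i,T)$ and $(Z_j,S)$ determines $G$. Then
\[
H(G|S,T)\leq\delta.
\]
\end{Lem}
\begin{IEEEproof}
We have
\[
\delta=I(Z_i,S;Z_j,T)\geq I(Z_i;Z_j|S,T)=I(Z_i,G;Z_j,G|S,T)\geq H(G|S,T),
\]
where the equalities use the hypotheses and the inequalities use the chain rule.
\end{IEEEproof}

The next lemma contains all the remaining entropy calculations.

\begin{Lem}\label{LemMain}
For every $N\geq2$,
\begin{gather}
1-\frac mN\leq a\leq R, \label{A}\\
3m+(N-1)R\geq 2N+1+(N-3)a-\min\{a,\tfrac12\}. \label{B}
\end{gather}
For $N=2$, in addition,
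\begin{equation}
6m+3R\geq8+a. \label{C}
\end{equation}
\end{Lem}
\begin{IEEEproof}
We first prove (\ref{A}). Its left half is $N-m=H(W_{[N]}|Z_1)\leq\sum_{n}H(W_n|Z_1)=Na$. Since User 3 decodes $W_1$ from $X^{(0,n,1)}$, we also have
\begin{equation}
R\geq H(X^{(0,n,1)}|Z_3)=a+H(X^{(0,n,1)}|Z_3,W_1), \label{one}
\end{equation}
which gives the right half.

Next we prove (\ref{B}). Let User 3 keep requesting $W_1$ while Users 1 and 2 deliver all the other files to each other. The signals of User 1 and of User 2 are then, respectively,
\[
U\triangleq\big(X^{(0,n,1)}\big)_{n=2}^N,\qquad V\triangleq\big(X^{(n,0,1)}\big)_{n=2}^N .
\]
Swapping Users 1 and 2 turns $U$ into $V$, so we may set $t\triangleq H(U|W_1)=H(V|W_1)$. Then
\begin{align}
(N-1)(R-a)&\geq H(U|Z_3,W_1) \label{b1}\\
&=t-I(U;Z_3|W_1)\nonumber\\
&\geq t-(2m+2a-N-1), \label{b2}
\end{align}
where (\ref{b1}) follows by summing (\ref{one}) over $n=2,\dots,N$, and (\ref{b2}) follows from (\ref{id}) because $Z_1$ determines $U$.

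We bound $t$ from below in two ways. First, $(W_1,Z_2,U)$ determines all the files, so
\begin{equation}
N=H(W_1,Z_2,U)\leq H(W_1,Z_2)+t=m+a+t. \label{t1}
\end{equation}
Second, Lemma~\ref{LemEx} for Users 1 and 2 gives $H(W_2,\dots,W_N|U,V)\leq\delta$, so
\begin{equation}
N-\delta\leq H(W_1,U,V)\leq1+2t. \label{t2}
\end{equation}
Since $N-\delta=2(N-m)$, (\ref{t1}) and (\ref{t2}) together say that
\[
t\geq N-m-\min\{a,\tfrac12\}.
\]
Substituting this into (\ref{b2}) proves (\ref{B}).

Finally we prove (\ref{C}). For $N=2$, each of $U$ and $V$ is a single signal. Let $Y\triangleq X^{(1,1,0)}$, which is sent by User 3. Users 1 and 2 decode $W_1$ from $Y$, and User 3 decodes $W_1$ from either $U$ or $V$. Lemma~\ref{LemEx} therefore gives $H(W_1|U,Y)\leq\delta$ and $H(W_1|V,Y)\leq\delta$. Hence
\begin{align}
2\big(R+H(Y)+\delta\big)&\geq H(W_1,U,Y)+H(W_1,V,Y)\nonumber\\
&\geq H(W_1,Y)+H(W_1,U,V,Y) \label{c1}\\
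&\geq \big(H(Y)+a\big)+(2-\delta), \label{c2}
\end{align}
where (\ref{c1}) is submodularity, and (\ref{c2}) follows from $H(W_1|Y)\geq H(W_1|Z_3)=a$ and the left half of (\ref{t2}). As $H(Y)\leq R$, we get $3\delta+3R\geq2+a$. This is (\ref{C}), since $\delta=2m-2$.
\end{IEEEproof}

It remains to eliminate $a$. For every $N\geq2$, (\ref{A}) gives $m+NR\geq N$. Replacing the minimum in (\ref{B}) by $a$ gives
\begin{equation}
3m+(N-1)R\geq2N+1+(N-4)a. \label{Ba}
\end{equation}

\subsubsection{$N\geq4$}
Inserting $a\geq1-\frac mN$ into (\ref{Ba}) and multiplying by $\frac N{N-1}$ gives $4m+NR\geq3N$.

\subsubsection{$N=2,3$}
Now $N-4<0$, and inserting $a\leq R$ into (\ref{Ba}) gives $3m+3R\geq2N+1$. For the last two bounds, replace the minimum in (\ref{B}) by $\frac12$. For $N=3$ the result is $3m+2R\geq\frac{13}2$. For $N=2$ it is $3m+R\geq\frac92-a$, and adding (\ref{C}) gives $9m+4R\geq\frac{25}2$.

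\medskip
Since $m\leq M$, every scheme satisfies (\ref{T4}), (\ref{T2}) or (\ref{T3}), according to the value of $N$. So does every $R\geq R^*(M)$, and Theorem~\ref{Main} is proved.

\section{Discussions}\label{SecDisc}

\subsection{Why there are three cases}
As a function of $a$, the right side of (\ref{B}) has slope $N-4$ for $a<\frac12$ and slope $N-3$ for $a>\frac12$. For $N\geq4$ it is nondecreasing, so a lower bound on $a$ is all that is needed. For $N=3$ it decreases and then stays constant, and these two pieces give the first two inequalities of (\ref{T3}), in reverse order. For $N=2$ it keeps decreasing, and a second upper bound on $a$ is needed. This is the role of (\ref{C}), whose proof is the only step of the converse in which both requesters ask for the same file.

\subsection{Relation to earlier proofs}
The idea of fixing one request, varying the other and conditioning on the fixed file is from Tian \cite{Tian}. After the substitution $H(Z_1|W_1)=m+a-1$, the left half of (\ref{A}) is \cite[Lemma 4]{Cao}, and (\ref{Ba}) is an intermediate inequality of \cite{WLK}, where it is used only for $N\geq4$. Lemma~\ref{LemEx} is classical \cite{Maurer,AC}, and one instance of it for $N=2$ appears as the third inequality of \cite[Lemma 3]{WLK}. Our proof of $18M+8R\geq25$ condenses the one in \cite{WLK}. In particular, the three signals and the submodular step in (\ref{c1}) are taken from \cite[Appendix A]{WLK}.

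The new step is (\ref{t2}), which applies Lemma~\ref{LemEx} to the two whole families $U$ and $V$ for arbitrary $N$. It produces the term $\frac12$ in (\ref{B}) and replaces all of \cite[Appendix E]{WLK}. Together with the choice of $a$ as the only auxiliary quantity to eliminate, it lets the three cases share one calculation.

\section{Conclusions}
We gave a short proof of the optimal worst-case rate-memory tradeoff of the 3-user D2D coded caching with 2RR1S, for equal caches, zero-error decoding and all $N\geq2$. The converse bounds the conditional entropy of one family of signals once from above and twice from below, and adds one submodular step when $N=2$. No computer-generated inequality has to be verified.

\end{document}
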